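\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\newtheorem*{known}{Theorem}

\newcommand{\Gr}{\operatorname{Greedy}}
\newcommand{\Opt}{\operatorname{Opt}}

\begin{document}

\title[]{The Exact Worst Case of Greedy Matching\\ with Concave Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy algorithm matches $n$ red points to $n$ blue points in a metric space by repeatedly joining a closest remaining pair. For the cost $d(x,y)^p$ we determine its worst-case ratio to the optimal transport cost exactly, for every $n$ and every $0<p\leq 1$. The worst case comes from the middle-third Cantor set. The ratio is bounded if and only if $p<\log 2/\log 3$, and then its supremum is $1/(2-3^p)$. This strengthens a theorem of Ottolini and Steinerberger for every $0<p<1$ and shows that the transition at $p=1/2$ in their estimate really takes place at $p=0.6309\ldots$ We also find the best constant for every concave cost function and show that it remains valid for arbitrary probability measures.
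\end{abstract}

\subjclass[2020]{49Q22, 90B80, 68W25}
\keywords{Optimal transport, concave cost, greedy matching, Cantor set}

\maketitle

\section{Introduction}

\subsection{The problem.}
Suppose we are given red points $X=\{x_1,\dots,x_n\}$ and blue points $Y=\{y_1,\dots,y_n\}$ in a metric space, with repetitions allowed. If moving a point over distance $t$ costs $h(t)$, the cheapest way of moving $X$ to $Y$ costs
$$\Opt_h(X,Y)=\min_{\pi}\sum_{i=1}^n h\big(d(x_i,y_{\pi(i)})\big),$$
the minimum being over all permutations. For $h(t)=t^p$ we write $W_p^p(X,Y)$. When $h$ is concave, minimizers are complicated even on the real line, see Gangbo and McCann \cite{gangbo} and McCann \cite{mccann}; Buklei \cite{buklei} recently showed that they can change a superlinear number of times as $p$ runs through $(0,1)$. One would like to know how much is lost by using a simple matching that does not depend on $h$ at all.

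\begin{quote}
\textbf{Greedy Matching.} Among the points that are still unmatched, join a red and a blue point at minimal distance. Continue until no points are left.
\end{quote}

We denote the lengths of the resulting edges by $c_1\leq\dots\leq c_n$ and set
$$\Gr_h(X,Y)=\sum_{i=1}^n h(c_i),$$
abbreviated to $\Gr_p$ when $h(t)=t^p$. If there are ties we take the most expensive outcome, so that upper bounds hold for every way of breaking them. Our lower bounds for concave costs do not depend on this convention (see \S\ref{sec:cantor}). The object of this paper is the worst-case ratio
$$\rho_h(n)=\sup \frac{\Gr_h(X,Y)}{\Opt_h(X,Y)},$$
where the supremum runs over all metric spaces and all $X\neq Y$ with $n$ points each. For $h(t)=t^p$ we write $\rho_p(n)$.

\subsection{Earlier results.}
Ottolini and Steinerberger observed numerically that the greedy matching is close to optimal for small $p$, and they proved the following.

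\begin{known}[Ottolini--Steinerberger \cite{os}] In every metric space and for $n\geq 2$,
$$\Gr_p(X,Y)\leq C_p\cdot W_1(X,Y)^p\cdot
\begin{cases}
n^{1-p} &\text{if } 0<p<1/2,\\
\sqrt n\,\log n &\text{if } p=1/2,\\
n^{p} &\text{if } 1/2<p<1.
\end{cases}$$
\end{known}

The benchmark here comes from H\"older's inequality,
\begin{equation}\label{holder}
W_p^p(X,Y)\leq n^{1-p}\,W_1(X,Y)^p.
\end{equation}
The two sides of \eqref{holder} can differ by a factor $n^{1-p}$, so the theorem does not say that the greedy cost is comparable to the optimal one.

The ratio itself is understood for $p=1$. Reingold and Tarjan \cite{rt}, working with $2n$ points of one color, proved that it is at most $2n^{\log_2(3/2)}-1$ and gave examples on the line attaining this value. Emek, Langner and Wattenhofer \cite{elw} obtained the same order of growth for stable matchings, including the two-color case. Since $d^p$ is a metric with the same greedy matchings as $d$, it follows that $\rho_p(n)=\mathcal O(n^{0.585})$ for all $0<p\leq1$. We are not aware of an earlier bound independent of $n$ for any $p>0$.

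The greedy matching has also been studied under the name of stable matching, for Poisson points by Holroyd, Pemantle, Peres and Schramm \cite{hpps} and for general measures by Echenique, Root and Sandomirskiy \cite{ers}. In \cite{ers} it is shown to achieve half of the optimal welfare. That is a statement about a maximization problem, and it gives no multiplicative bound on the cost.

\section{Results}

\subsection{Main Result}
List the lengths of the gaps of the middle-third Cantor set in non-increasing order,
$$g_1=\tfrac13,\qquad g_2=g_3=\tfrac19,\qquad\dots,\qquad g_i=3^{-1-\lfloor\log_2 i\rfloor}.$$
Removing the first $n-1$ gaps from $[0,1]$ leaves $n$ closed intervals. We color their left endpoints red and their right endpoints blue, and call the result the \emph{Cantor configuration} $\mathcal C_n$ (see Fig.~\ref{fig:cantor}). It turns out that nothing is worse than $\mathcal C_n$.

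\begin{theorem}[Main Result]\label{thm:main}
Let $0<p\leq1$, let $n\geq 1$ and put $S_n=g_1^p+\dots+g_{n-1}^p$. For any $n$ red and $n$ blue points in any metric space,
$$\Gr_p(X,Y)\leq\frac{1+S_n}{1+(2-3^p)\,S_n}\cdot W_p^p(X,Y).$$
Equality holds for $\mathcal C_n$, so this fraction is equal to $\rho_p(n)$.
\end{theorem}

\begin{figure}[h!]
\begin{tikzpicture}[scale=0.9]
\draw (0,0)--(9,0);
\draw[thick] (0,0) arc[start angle=180,end angle=0,x radius=4.5,y radius=1.6];
\draw[thick] (3,0) arc[start angle=180,end angle=0,x radius=1.5,y radius=0.9];
\foreach \x in {1,7} {\draw[thick] (\x,0) arc[start angle=180,end angle=0,radius=0.5];}
\foreach \x in {0,2,6,8} {\draw[thick,dashed] (\x,0) arc[start angle=180,end angle=360,radius=0.5];}
\foreach \x in {0,2,6,8} {\filldraw[red] (\x,0) circle (0.08);}
\foreach \x in {1,3,7,9} {\filldraw[blue] (\x,0) circle (0.08);}
\end{tikzpicture}
\caption{The configuration $\mathcal C_4$ with a greedy matching (solid) and an optimal matching (dashed).}
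\label{fig:cantor}
\end{figure}

For $n=2^k$ these are the examples of Reingold and Tarjan \cite{rt}, and we claim no novelty for $p=1$. The behavior for large $n$ depends on how $p$ compares with the dimension of the Cantor set,
$$\theta=\frac{\log2}{\log3}=0.6309\ldots$$

\begin{corollary}\label{cor:rates}
In every metric space,
$$\Gr_p(X,Y)\leq W_p^p(X,Y)\cdot
\begin{cases}
(2-3^p)^{-1} &\text{if } 0<p<\theta,\\
1+\frac12\log_2 n &\text{if } p=\theta,\\
C_p\, n^{p/\theta-1} &\text{if } \theta<p\leq1,
\end{cases}$$
and consequently
$$\Gr_p(X,Y)\leq W_1(X,Y)^p\cdot
\begin{cases}
(2-3^p)^{-1}\,n^{1-p} &\text{if } 0<p<\theta,\\
n^{1-p}\left(1+\frac12\log_2 n\right) &\text{if } p=\theta,\\
C_p\, n^{p\log_2(3/2)} &\text{if } \theta<p\leq1.
\end{cases}$$
All six bounds have the correct order in $n$, already on the real line. The constant $(2-3^p)^{-1}$ cannot be lowered in either inequality.
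\end{corollary}

Thus for $p<\theta$ the greedy matching is within a constant factor of the optimum on \emph{every} instance. The factor is $1+p\log3+\mathcal O(p^2)$ for small $p$ and $2+\sqrt3$ for $p=1/2$. The second inequality is the sharp form of the theorem of \cite{os}. For $p<1/2$ it replaces the constant $(1-2p)^{-1}+o(1)$ obtained there by the best possible one, for $p=1/2$ it removes the logarithm, and for $1/2<p<1$ it gains a power of $n$.

\subsection{Logarithmic cost}
The cost $\log d(x,y)$ is one of the motivating examples in \cite{os}. Here the answer is especially simple: the greedy algorithm loses less than $\log 3$ per edge.

\begin{corollary}\label{cor:log}
In every metric space and for every permutation $\pi$,
$$\prod_{i=1}^n c_i\leq 3^{\,n-1}\prod_{i=1}^n d(x_i,y_{\pi(i)}).$$
The constant $3^{n-1}$ is attained for every $n$.
\end{corollary}

\subsection{General concave costs}
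By a \emph{concave cost} we mean a concave function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ and $h(t)>0$ for $t>0$. Such a function is non-decreasing. We associate with it
$$H(t)=\sum_{j=0}^\infty\frac{h(3^jt)}{2^{j+1}}\qquad\text{and}\qquad H_k(t)=\sum_{j=0}^{k-1}\frac{h(3^jt)}{2^{j+1}}+\frac{h(3^kt)}{2^k},$$
where $H$ may be infinite.

\begin{theorem}\label{thm:concave}
Let $h$ be a concave cost.
\begin{enumerate}
\item[(a)] We always have $\Gr_h(X,Y)\leq\Opt_H(X,Y)$, and
$$\sup_{n}\rho_h(n)=\sup_{t>0}\frac{H(t)}{h(t)}.$$
\item[(b)] If $n\leq2^k$, then $\Gr_h(X,Y)\leq\frac92\Opt_{H_k}(X,Y)$, and
$$\sup_{t>0}\frac{H_k(t)}{h(t)}\leq\rho_h(2^k)\leq\frac92\cdot\sup_{t>0}\frac{H_k(t)}{h(t)}.$$
\end{enumerate}
\end{theorem}

Part (a) can be read as follows. Take any matching, and keep tripling the length of each edge until a fair coin comes up heads. The expected cost of the result is at least the cost of the greedy matching, for all concave costs at once. Part (b) gives the growth of the ratio when it is unbounded; we have not optimized the factor $9/2$.

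Theorem \ref{thm:concave} also tells us exactly which costs, concave or not, can be handled greedily.

\begin{corollary}\label{cor:criterion}
Let $h$ be non-decreasing, with $h(0)=0$ and $h(t)>0$ for $t>0$. Then $\rho_h(n)$ is bounded if and only if there are $C<\infty$ and $0<p<\theta$ such that
$$h(\lambda t)\leq C\lambda^p\, h(t)\qquad\text{for all }\lambda\geq1,\ t>0.$$
\end{corollary}

\subsection{General measures}
A bound that does not involve $n$ should survive the passage to the continuum. Let $\mu,\nu$ be Borel probability measures on a complete separable metric space. We call a coupling $\gamma$ of $\mu$ and $\nu$ \emph{greedy} if
\begin{equation}\label{stable}
d(x,y')\geq\min\{d(x,y),\,d(x',y')\}\qquad\text{for all }(x,y),(x',y')\in\operatorname{supp}\gamma.
\end{equation}
This is the notion of stability in \cite{ers} for the utility $-\arctan d(x,y)$, and such couplings always exist by \cite[Corollary 1]{ers}. For finitely supported measures one is obtained by repeatedly shipping as much mass as possible between a closest pair.

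\begin{theorem}\label{thm:measures}
Let $h$ be a concave cost, $\gamma$ a greedy coupling of $\mu$ and $\nu$, and $\eta$ any coupling of $\mu$ and $\nu$. Then
$$\int h(d(x,y))\,d\gamma\leq\int H(d(x,y))\,d\eta.$$
In particular, for the cost $d(x,y)^p$ with $0<p<\theta$, every greedy coupling is optimal up to the sharp factor $(2-3^p)^{-1}$.
\end{theorem}

\subsection{Random points}
Since Corollary \ref{cor:rates} holds instance by instance, upper bounds for the optimal cost of random points carry over to the greedy cost whenever $p<\theta$. For example, independent uniform points in $[0,1]$ satisfy $\mathbb E\,W_p^p=\mathcal O(n^{1-p})$ for $p<1/2$, see Barthe and Bordenave \cite{bb}. Hence $\mathbb E\Gr_p=\mathcal O(n^{1-p})$ in this range, which was proved in \cite{os} for $p<1/4$ and predicted there for $p<1/2$. A counterpart for Poisson points on the whole line is contained in \cite[Theorem 6]{hpps}.

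\section{Proof of Theorem \ref{thm:main}}

\subsection{A potential}
We run the greedy algorithm while maintaining a second matching of the remaining points, which is repaired after every step. This repair is the one used in \cite{os}. It also appears as the `flip' of \cite{elw}, whose analysis is based on the recursion $(a,b)\mapsto a+b+\min\{a,b\}$ for edge lengths and builds on \cite{rt}. What is new is the bookkeeping. Instead of following the total length of the second matching, we give each edge a concave potential that depends on how many original edges have been merged into it.

\begin{lemma}
Let $h:[0,\infty)\to[0,\infty)$, and let $\Phi_1,\dots,\Phi_n:[0,\infty)\to[0,\infty)$ be non-decreasing concave functions such that
\begin{enumerate}
\item[(i)] $\Phi_m\geq h$ for every $m$,
\item[(ii)] $\Phi_l-\Phi_m$ is non-decreasing whenever $l\leq m$,
\item[(iii)] $h(t)+\Phi_{l+m}(3t)\leq\Phi_l(t)+\Phi_m(t)$ whenever $t\geq0$ and $l+m\leq n$.
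\end{enumerate}
Then $\Gr_h(X,Y)\leq\Opt_{\Phi_1}(X,Y)$ for any $n$ red and $n$ blue points.
\end{lemma}

\begin{proof}
We first show that, for $l+m\leq n$ and $0\leq c\leq\min\{a,b\}$,
\begin{equation}\label{merge}
h(c)+\Phi_{l+m}(a+b+c)\leq\Phi_l(a)+\Phi_m(b).
\end{equation}
Write $\Phi=\Phi_{l+m}$. The increment of a concave function over an interval does not decrease when the interval is moved to the left. Using this and then (ii),
\begin{align*}
\Phi(a+b+c)-\Phi(3c)&=\big[\Phi(a+b+c)-\Phi(b+2c)\big]+\big[\Phi(b+2c)-\Phi(3c)\big]\\
&\leq\big[\Phi(a)-\Phi(c)\big]+\big[\Phi(b)-\Phi(c)\big]\\
&\leq\big[\Phi_l(a)-\Phi_l(c)\big]+\big[\Phi_m(b)-\Phi_m(c)\big].
\end{align*}
Adding (iii) with $t=c$ gives \eqref{merge}.

Now fix a run of the greedy algorithm. We maintain a perfect red--blue matching $M$ of the points not yet used by the algorithm. Every edge $e$ of $M$ has a length $|e|$ and carries a positive integer $m(e)$, and these integers have sum at most $n$. The potential of $M$ is
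$$P=\sum_{e\in M}\Phi_{m(e)}(|e|).$$
Initially $M$ is an optimal matching for the cost $\Phi_1$ and $m(e)=1$ for all $e$, so that $P=\Opt_{\Phi_1}(X,Y)$. Suppose the algorithm next joins $x$ and $y$, at distance $c$.

If $(x,y)$ is an edge of $M$, we delete it. By (i), this lowers $P$ by at least $h(c)$.

Otherwise $M$ contains two different edges $(x,y')$ and $(x',y)$, of lengths $a$ and $b$, carrying integers $l$ and $m$. Both edges were available to the algorithm, so $c\leq\min\{a,b\}$. We replace them by the single edge $(x',y')$, carrying the integer $l+m$. Its length is
$$d(x',y')\leq d(x',y)+d(y,x)+d(x,y')=a+b+c.$$
Since $\Phi_{l+m}$ is non-decreasing, \eqref{merge} shows that $P$ again drops by at least $h(c)$.

After $n$ steps $M$ is empty and $P=0$. Thus $\sum_i h(c_i)$ is at most the initial value of $P$.
\end{proof}

The role of $\theta$ is now visible. The function $\Phi(t)=t^\theta$ satisfies $\Phi(3t)=2\Phi(t)$, so the argument with $h=0$ and all $\Phi_m=\Phi$ shows that the $W_\theta^\theta$-distance between the remaining points never increases. For smaller exponents there is a surplus, and it pays for the greedy edges.

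\subsection{The upper bound}
Put $q=3^p$ and $L_n=1+(2-q)S_n$. Removing a gap of length $g$ replaces an interval of length $3g$ by two intervals of length $g$, which changes the sum of the $p$-th powers of the interval lengths by $(2-q)g^p$. Hence $L_n$ is this sum for the $n$ intervals of $\mathcal C_n$, and in particular $L_n>0$.

The only further fact we need about the Cantor set is
\begin{equation}\label{selfsim}
q\,S_{l+m}\geq1+S_l+S_m\qquad\text{for all }l,m\geq1.
\end{equation}
To see this, take the middle gap, the $l-1$ longest gaps in $[0,1/3]$ and the $m-1$ longest gaps in $[2/3,1]$. By self-similarity the $p$-th powers of their lengths add up to $(1+S_l+S_m)/q$. These are $l+m-1$ different gaps, and $S_{l+m}$ is the largest value of such a sum.

We now set
$$\rho=\frac{1+S_n}{L_n},\qquad\kappa=\frac{q-1}{L_n}>0,\qquad w_m=\rho-\kappa S_m\quad(1\leq m\leq n).$$
Since $S_1=0$ and $1+S_n-(q-1)S_n=L_n$, we have
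$$\rho=w_1\geq w_2\geq\dots\geq w_n=1.$$
Moreover,
$$(2-q)\rho-1=\frac{(2-q)(1+S_n)-1-(2-q)S_n}{L_n}=-\kappa.$$
Together with \eqref{selfsim} this gives, for $l+m\leq n$,
$$w_l+w_m-q\,w_{l+m}-1=\kappa\,\big(q\,S_{l+m}-S_l-S_m-1\big)\geq0.$$
Therefore $h(t)=t^p$ and $\Phi_m(t)=w_mt^p$ satisfy all assumptions of the Lemma, and we conclude that $\Gr_p(X,Y)\leq\rho\cdot W_p^p(X,Y)$.

\subsection{The Cantor configuration}\label{sec:cantor}
Let $n\geq2$. Consecutive points of $\mathcal C_n$ bound either a gap or an interval. Every such gap has one of the lengths $g_1,\dots,g_{n-1}$, and so does every interval, being as long as the gap whose removal created it. The endpoints of the last gap have different colors and are at distance $g_{n-1}$, so they are a closest pair. Deleting them leaves $\mathcal C_{n-1}$. By induction there is a greedy run with edge lengths
\begin{equation}\label{lengths}
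g_{n-1},\ g_{n-2},\ \dots,\ g_1,\ 1,
\end{equation}
and its cost is $1+S_n$. Joining the two endpoints of every interval shows $W_p^p\leq L_n$. The ratio is thus at least $\rho$, and by the upper bound it equals $\rho$. This completes the proof of Theorem \ref{thm:main}. \qed

\smallskip
We record three observations for later use.

\emph{Powers of two.} If $\mathcal C_{2^k}$ is dilated by $3^kt$, then all intervals have length $t$ and no two points are closer than $t$. The list \eqref{lengths} becomes $2^{k-j-1}$ edges of length $3^jt$ for each $0\leq j<k$, followed by one edge of length $3^kt$. For every non-decreasing $h$, this configuration therefore has
\begin{equation}\label{cantor}
\Gr_h\geq2^kH_k(t)\qquad\text{and}\qquad\Opt_h=2^kh(t).
\end{equation}

\emph{Padding.} Adding a red and a blue point at the same location cannot increase the optimal cost. It cannot decrease the greedy cost either, because the algorithm may join these two points first. In particular $\rho_h(n)$ is non-decreasing in $n$.

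\emph{Ties.} Repeat the construction keeping two end pieces of relative length $r\in(1/3,1/2)$ of each interval. A gap of generation $j$ now has length $r^{j-1}(1-2r)$, strictly less than the length $r^j$ of the two intervals it creates. At each stage the closest pairs are then exactly the remaining gaps of the latest generation, so all runs produce the same matching. As $r\to1/3$ its edge lengths tend to \eqref{lengths}. Since concave costs are continuous on $(0,\infty)$, no rule for breaking ties improves the constants for the configurations $\mathcal C_n$.

\subsection{Proof of Corollary \ref{cor:rates}}
\begin{proof}
The $j$-th generation contains $2^{j-1}$ gaps of length $3^{-j}$. For $n=2^k$ we thus have $S_n=\sum_{j=1}^k2^{j-1}q^{-j}$ and $L_n=(2/q)^k$, so that
$$\rho_p(2^k)=\frac12\sum_{j=0}^{k-1}\left(\frac q2\right)^j+\left(\frac q2\right)^k=
\begin{cases}
\dfrac{1-(q-1)(q/2)^k}{2-q}&\text{if }q\neq2,\\[8pt]
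1+k/2&\text{if }q=2.
\end{cases}$$
If $p<\theta$, then $q<2$ and this increases to $(2-q)^{-1}$. If $p>\theta$, it is comparable to $(q/2)^k=(2^k)^{p/\theta-1}$. Monotonicity in $n$ settles both cases. If $p=\theta$, then $\rho_p(n)=1+S_n$ is affine in $n$ between consecutive powers of two, where it agrees with the concave function $1+\frac12\log_2n$. It therefore lies below this function and within $1/2$ of it.

The second inequality follows from the first and \eqref{holder}, since $1/\theta-1=\log_2(3/2)$. It is sharp because \eqref{holder} is an equality for $\mathcal C_{2^k}$, by \eqref{cantor}; other values of $n$ are reached by padding.
\end{proof}

\subsection{Proof of Corollary \ref{cor:log}}
\begin{proof}
Theorem \ref{thm:main} implies
$$\left(\frac1n\sum_{i=1}^nc_i^p\right)^{1/p}\leq\rho_p(n)^{1/p}\left(\frac1n\sum_{i=1}^nd(x_i,y_{\pi(i)})^p\right)^{1/p}.$$
As $p\to0$, the two power means tend to the corresponding geometric means. We have $\rho_p(n)=1+(3^p-1)S_n/L_n$ with $S_n\to n-1$ and $L_n\to n$, so $\rho_p(n)^{1/p}\to3^{(n-1)/n}$. This proves the inequality.

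For $\mathcal C_n$ the product of the lengths \eqref{lengths} is $g_1\cdots g_{n-1}$. Removing a gap of length $g$ multiplies the product of the interval lengths by $g^2/(3g)=g/3$, so that product is $3^{1-n}g_1\cdots g_{n-1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:concave}}

\subsection{Proof of (a)}
\begin{proof}
Assume first that $h$ is bounded. Then $H$ is finite, concave and non-decreasing, $H\geq h$, and shifting the index of summation gives
\begin{equation}\label{functional}
h(t)+H(3t)=2H(t).
\end{equation}
The Lemma with $\Phi_1=\dots=\Phi_n=H$ yields $\Gr_h\leq\Opt_H$. For unbounded $h$, apply this to $\min\{h,N\}$, whose associated function is at most $H$, and let $N\to\infty$.

It follows that $\rho_h(n)\leq\sup_tH(t)/h(t)$. Conversely, \eqref{cantor} gives $\rho_h(2^k)\geq H_k(t)/h(t)$ for all $t>0$, and $H_k(t)$ is at least the $k$-th partial sum of the series defining $H(t)$.
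\end{proof}

\subsection{Proof of (b)}
\begin{proof}
The lower bound on $\rho_h(2^k)$ is \eqref{cantor}. For the remaining claims, fix a greedy run and any other matching, with edge lengths $\ell_1,\dots,\ell_n$. It suffices to show
\begin{equation}\label{goal}
\sum_{i=1}^nh(c_i)\leq\frac92\,F,\qquad\text{where}\quad F=\sum_{i=1}^nH_k(\ell_i).
\end{equation}
Both sides are linear in $h$ and involve only finitely many of its values. On a finite set, a concave cost agrees with a non-negative combination of the functions $\min\{t,s\}$, $s>0$, as one sees by piecewise linear interpolation. After rescaling the metric we may therefore assume $h(t)=\min\{t,1\}$.

For this cost $H(t)=1$ when $t\geq1$. If $t=3^{-j}u$ with $j\geq0$ and $1/3\leq u\leq1$, then $t^\theta=2^{-j}u^\theta$ and
$$H(t)=t\sum_{i=0}^j\frac{3^i}{2^{i+1}}+\frac1{2^{j+1}}=2^{-j}\cdot\frac{1+3u}2-t.$$
We have $(1+3u)/2\leq2u^\theta$, because the right side is concave and equality holds at $u=1/3$ and $u=1$. On the other hand $t\leq2^{-j}u$ and $(1+u)/2\geq\sqrt u\geq u^\theta$. Thus
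\begin{equation}\label{Hbounds}
\min\{t^\theta,1\}\leq H(t)\leq2t^\theta\qquad\text{for all }t\geq0.
\end{equation}
Directly from the definition, $H_k(t)=H(t)$ for $t\geq3^{-k}$ and $H_k(t)\geq(3/2)^kt$ for $t\leq3^{-k}$. We call $\ell_i$ \emph{short} if $\ell_i\leq3^{-k}$ and \emph{long} otherwise.

Suppose that $F\geq1$. By \eqref{Hbounds}, a short edge has $H(\ell_i)\leq2\cdot2^{-k}$, and there are at most $2^k$ edges. Part (a) gives
$$\sum_ih(c_i)\leq\sum_iH(\ell_i)\leq F+2\leq3F.$$

Suppose now that $F<1$, so that every $\ell_i<1$. Put
$$A=\sum_{\text{long}}\ell_i^\theta,\qquad B=\left(\frac32\right)^k\sum_{\text{short}}\ell_i,\qquad T=\sum_{i=1}^n\ell_i^\theta.$$
Then $A+B\leq F<1$. By H\"older's inequality and $3^\theta=2$, the short edges contribute at most $2^{k(1-\theta)}(2/3)^{k\theta}B^\theta=B^\theta$ to $T$. Hence
$$T\leq A+B^\theta\leq A^\theta+B^\theta\leq2^{1-\theta}F^\theta.$$
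We apply part (a) once more, to the cost $\min\{t,s\}$. Its associated function is $sH(t/s)$, which is at most $2s^{1-\theta}t^\theta$ by \eqref{Hbounds}. So
$$\sum_i\min\{c_i,s\}\leq2s^{1-\theta}\,T.$$
If $s>(2T)^{1/\theta}$, the right side is less than $s$. Then every $c_i$ is less than $s$, and the inequality says $\sum_ic_i<s$. Since $2^{1/\theta}=3$, we arrive at
$$\sum_ih(c_i)\leq\sum_ic_i\leq(2T)^{1/\theta}\leq2^{2/\theta-1}F=\frac92\,F,$$
which is \eqref{goal}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:criterion}}
\begin{proof}
Define $H$ and $H_k$ by the same formulas as before. Suppose that $\rho_h(n)\leq K$ for all $n$, where $K\geq2$. By \eqref{cantor} we have $H_k\leq Kh$ for all $k$, and thus $h\leq H\leq Kh$. The identity \eqref{functional} does not use concavity and gives
$$H(3t)\leq\left(2-\frac1K\right)H(t)=3^pH(t)$$
for some $0<p<\theta$. Given $\lambda\geq1$, choose $j\geq 0$ with $\lambda\leq3^j<3\lambda$. Then
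$$h(\lambda t)\leq H(3^jt)\leq3^{jp}Kh(t)\leq2K\lambda^ph(t).$$

Conversely, assume the growth condition, which forces $C\geq1$. Let $f(0)=0$ and
$$f(t)=\inf_{s>0}\ C\,h(s)\left(1+\frac ts\right)\qquad\text{for }t>0.$$
The function $f$ is concave, and $s=t$ shows $f\leq2Ch$. We also have $f\geq h$: use monotonicity for $s\geq t$, and $h(t)\leq C(t/s)h(s)$ for $s<t$. Thus $f$ is a concave cost, and
$$\sum_{j=0}^\infty\frac{f(3^jt)}{2^{j+1}}\leq2C^2h(t)\sum_{j=0}^\infty\frac{3^{jp}}{2^{j+1}}=\frac{2C^2}{2-3^p}\,h(t).$$
Theorem \ref{thm:concave}(a) gives $\Gr_h\leq\Gr_f\leq2C^2(2-3^p)^{-1}\Opt_h$.
\end{proof}

\section{Proof of Theorem \ref{thm:measures}}

\begin{proof}
The costs $\min\{h(t),Nt,N\}$ are concave, bounded and continuous. They increase to $h$ as $N\to\infty$, and their associated functions are at most $H$. By monotone convergence we may assume that $h$ itself is bounded and continuous.

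Then $H$ is a bounded continuous concave cost. In particular it is subadditive, so $H\circ d$ is a bounded metric with the same convergent sequences and the same Cauchy sequences as $d$. Let
$$D(\alpha,\beta)=\inf_{\eta}\int H(d(x,y))\,d\eta,$$
where $\eta$ ranges over the couplings of $\alpha$ and $\beta$. We use two standard facts. The Kantorovich distance $D$ associated with a bounded, complete, separable metric is a metric for weak convergence of probability measures \cite[Theorem 6.9]{villani}. The empirical measures of an i.i.d.\ sequence in a separable metric space almost surely converge weakly to the common law \cite{var}.

Let $(x_1,y_1),(x_2,y_2),\dots$ be independent samples from $\gamma$. Almost surely they all lie in $\operatorname{supp}\gamma$. By \eqref{stable}, the shortest pair in any finite subfamily is at least as close as any red point $x_i$ and blue point $y_j$ of that subfamily. Consequently the first $n$ pairs, listed by increasing length, form a run of the greedy algorithm on $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$.

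Let $\mu_n$ and $\nu_n$ be the empirical measures of $X$ and $Y$. Theorem \ref{thm:concave}(a) gives
$$\frac1n\sum_{i=1}^nh(d(x_i,y_i))\leq\frac1n\Opt_H(X,Y)=D(\mu_n,\nu_n),$$
where the equality is Birkhoff's theorem that doubly stochastic matrices are convex combinations of permutation matrices. Almost surely, the left side tends to $\int h(d(x,y))\,d\gamma$ by the law of large numbers and the right side tends to $D(\mu,\nu)$ by the two facts above. This proves the inequality.

For $h(t)=t^p$ with $p<\theta$ we have $H=(2-3^p)^{-1}h$. The factor is sharp because a greedy matching of $\mathcal C_n$ defines a greedy coupling of the uniform measures on its red and blue points: of two matched pairs $(x,y)$ and $(x',y')$, the one chosen first was chosen while $(x,y')$ was available.
\end{proof}

\end{document}
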